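\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\Sch}{\mathcal S}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Iterated integrals of high frequency signals from a finite record:
the critical record length and exact minimax errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals with a spectral gap $(-\Om,\Om)$ can be predicted by linear combinations of their first $d$ iterated integrals, which depend on the whole past. We determine how well these integrals can be recovered from a noise-free record of length $L$ when $\Om$ is known. For signals with integrable spectrum and the worst combination of unit gain, the minimax error at the end of the record has a sharp threshold at $L=4d/\Om$ as $d\to\infty$. An explicit recursion attains this threshold. For bounded signals, we find the exact minimax error for a single integral, of any order and at any time, as a maximum over an explicit one-parameter family of signals. This extends the Bohr--Favard inequality to finite records.
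\end{abstract}

\section{Introduction}
This paper concerns the amount of past data needed to run predictors for high frequency signals, that is, for signals whose Fourier transform vanishes on an interval $(-\Om,\Om)$. Predictors for such signals were constructed in \cite{D08,D22}. Those of Dokuchaev \cite{D22} have transfer functions that are polynomials in $1/(i\om)$, so the forecast is a linear combination of the first $d$ iterated integrals of the signal, taken from $-\infty$. A finite record determines these integrals only up to $d$ constants of integration. It is proposed in \cite{D22} to fit the constants to past observations, and the consistency of such fitting is left open there and in the discrete time sequel \cite{D23}.

We ask a question that precedes the choice of a method: \emph{how much does a finite record reveal about the constants of integration?} In particular, how long must the record be before an arbitrary estimator can reproduce the output of a chain of $d$ integrators?

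For an empty record, the answer is the inequality of Bohr and Favard \cite{Bohr,Favard,Hor}, which gives the exact bound for the $k$th integral of a bounded signal with a spectral gap. For a nonempty record, the closest result that we know is due to Logan \cite{Logan88}. He minimized $\int_{|t|>l}|F(t)/t|\,dt$ over band-limited $F$ with $F(0)=1$. By duality, this amounts to the optimal recovery of the Hilbert transform of the signal at the midpoint of the record. Yuditskii \cite{Yud} solved this extremal problem for general systems of intervals. Related results on $L_1$ approximation by entire functions, including approximation of truncated powers on the whole line, are in \cite{Lit,LS}. Square integrable functions that vanish on an interval together with their Fourier transforms form the Sonine spaces; see \cite{Burnol}. Sharp rates of recovery from finitely many samples were recently obtained for band-limited signals in \cite{HZ}. We have not found the finite-record problem for iterated integrals in the literature.

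We give two answers. The first concerns all combinations of $d$ integrals with unit gain, and signals with integrable spectrum. At the end of a record of length $L$, the worst-case error passes from nearly zero to nearly the error of the zero estimate as $d$ crosses a zone of width $O(d^{1/3})$ around $\Om L/4$. The threshold is also found at every other point of the record. It is attained by a simple rule: integrate, subtract a weighted mean, and repeat. As a consequence, the predictors of \cite{D22} can be run consistently with memory $(4+o(1))d/\Om$.

The second answer concerns one integral and bounded signals, and it is exact. A single one-parameter family of signals contains an extremal signal for every order $k$ and every time, inside or outside the record. This yields closed formulas at the midpoint, and at the endpoints of long records. It also shows that the $k$th integral alone requires a record only on the scale $\sqrt k/\Om$.

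Section \ref{secDef} sets up the two recovery problems. Section \ref{secM} states the results on the threshold (Theorems \ref{Th1} and \ref{Th2}) and on the exact error (Theorem \ref{Th3}). Section \ref{secD} applies them to prediction. All proofs are collected in Section \ref{secP}.

\section{Problem setting and definitions}\label{secDef}
Fix $\Om>0$. Following \cite{D22}, let $\X_\Om$ be the class of real signals
\[
x(t)=\frac1{2\pi}\int_{|\om|\ge\Om}e^{i\om t}X(i\om)\,d\om
\quad\text{with}\quad
\|x\|_A:=\frac1{2\pi}\int_{|\om|\ge\Om}|X(i\om)|\,d\om<\infty .
\]
Let $\B_\Om$ be the class of real $x\in L_\infty(\R)$ whose distributional Fourier transform vanishes on $(-\Om,\Om)$. Then $\X_\Om\subset\B_\Om$ and $\|x\|_\infty\le\|x\|_A$.

By a \emph{cutoff} we mean a smooth real even function $\chi$ that vanishes near $0$ and equals $1$ in a neighbourhood of $\{|\om|\ge\Om\}$. For $x\in\B_\Om$ and $k\ge1$, let $h_k(x)$ be the unique element of $\B_\Om$ whose $k$th derivative is $x$. It is the convolution of $x$ with the $L_1$ function whose Fourier transform is $\chi(\om)(i\om)^{-k}$, so it is continuous. On $\X_\Om$, these are the iterated integrals of \cite{D22}.

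Let $\Psi_d$ be the set of functions $\psi(z)=\sum_{k=1}^da_kz^{-k}$ with real $a_k$. We write
\[
p_\psi(x):=\sum_{k=1}^da_kh_k(x),\qquad
\|\psi\|_\Om:=\sup_{|\om|\ge\Om}|\psi(i\om)| ,
\]
and call $\|\psi\|_\Om$ the gain. The predictors of \cite{D22} are operators $p_\psi$ with uniformly bounded gain.

The signal is observed without noise on $[-l,l]$, where $l>0$. The length of the record is $L=2l$. An \emph{estimator} is any real-valued function $\Phi$ of the record $x|_{[-l,l]}$. It need not be linear or continuous.

\begin{definition}
Let $\tau\in\R$.
\begin{itemize}
\item[(i)] The minimax error for chains of $d$ integrators at time $\tau$ is
\[
\EE_d(l,\tau):=\sup_{\substack{\psi\in\Psi_d\\ \|\psi\|_\Om\le1}}\ \inf_\Phi\
\sup_{\substack{x\in\X_\Om\\ \|x\|_A\le1}}
\big|p_\psi(x)(\tau)-\Phi(x|_{[-l,l]})\big| .
\]
\item[(ii)] The minimax error for the $k$th integral at time $\tau$ is
\[
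E_k(l,\tau):=\inf_\Phi\ \sup_{\substack{x\in\B_\Om\\ \|x\|_\infty\le1}}
\big|h_k(x)(\tau)-\Phi(x|_{[-l,l]})\big| .
\]
\end{itemize}
\end{definition}
The estimator $\Phi=0$ shows that $\EE_d\le1$. Causal processing corresponds to $\tau=l$.

\section{The main results}\label{secM}
For $|\tau|\le l$ and an integer $d\ge1$, put
\begin{equation}\label{dstar}
d_*:=\frac\Om2\Big(l+\sqrt{l^2-\tau^2}\Big),\qquad
\gamma:=\frac{d-d_*}{d_*^{1/3}} .
\end{equation}
Thus $d_*=\Om L/4$ at the ends of the record and $d_*=\Om L/2$ at its midpoint.

\begin{theorem}\label{Th1}
Let $|\tau|\le l$.
\begin{itemize}
\item[(i)] If $\gamma\le0$, then $\EE_d(l,\tau)\le17\exp\big(-\tfrac23|\gamma|^{3/2}\big)$.
\item[(ii)] If $\gamma>0$ and $d_*\ge1$, then $\EE_d(l,\tau)\ge1-C\gamma^{-1/4}$, where $C$ is an absolute constant.
\item[(iii)] Fix $\alpha>0$, and let $\Om L=4d\cosh^2\alpha$. There are $c_\alpha,C_\alpha>0$ such that, for all sufficiently large $d$,
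\[
c_\alpha\, d^{-1/2}e^{-d(\sinh2\alpha-2\alpha)}\le\EE_d(l,l)\le
C_\alpha\, d^{-1/2}e^{-d(\sinh2\alpha-2\alpha)} .
\]
\end{itemize}
\end{theorem}

\subsection{A family of estimators}
Let $I_1$ be the modified Bessel function, and let $\mu$ be the positive measure on $[-l,l]$ given by
\[
\mu:=\frac{\delta_{-l}+\delta_l}{2}+\frac{\Om l}{2}\,
\frac{I_1(\Om\sqrt{l^2-t^2})}{\sqrt{l^2-t^2}}\,dt .
\]
This is the continuous Dolph--Chebyshev window of van der Maas \cite{vdM}. We use only its classical transform
\begin{equation}\label{W}
W(\om):=\int e^{i\om t}\,\mu(dt)=\cosh\big(l\sqrt{\Om^2-\om^2}\big).
\end{equation}
Define functions $\widehat x_k$ on $[-l,l]$ recursively by
\begin{equation}\label{rec}
\widehat x_0=x|_{[-l,l]},\qquad
\frac{d\widehat x_k}{dt}=\widehat x_{k-1},\qquad
\int\widehat x_k\,d\mu=0,\qquad k=1,2,\dots
\end{equation}
They depend only on $\Om$ and the record.

\begin{theorem}\label{Th2}
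Let $x\in\X_\Om$, $\psi(z)=\sum_{k=1}^da_kz^{-k}\in\Psi_d$ and $|\tau|\le l$. The inequality
\[
\Big|p_\psi(x)(\tau)-\sum_{k=1}^da_k\widehat x_k(\tau)\Big|\le M\,\|\psi\|_\Om\|x\|_A
\]
holds
\begin{itemize}
\item[(i)] with $M=17\exp\big(-\tfrac23|\gamma|^{3/2}\big)$, if $\gamma\le-1$;
\item[(ii)] with $M=C_\alpha d^{-1/2}e^{-d(\sinh2\alpha-2\alpha)}$, if $\tau=l$ and $\Om L=4d\cosh^2\alpha$, $\alpha>0$.
\end{itemize}
\end{theorem}
So the same recursion reaches the threshold at all points of the record. In the setting of Theorem \ref{Th1}(iii), its worst-case error is optimal up to a factor depending only on $\alpha$.

\subsection{The exact error for a single integral of $x\in\B_\Om$}
For $a\in[-1,1]$, define a signal $e_a$ by $e_a(t)=0$ for $|t|\le l$ and
\begin{equation}\label{ea}
e_a(t)=\sgn\Big[\big((1+a^2)l+2at\big)\sin\Om r+(1-a^2)\,r\cos\Om r\Big],
\qquad r=\sqrt{t^2-l^2},
\end{equation}
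for $|t|>l$. On the domain $D:=\C\setminus\{t\in\R:|t|\ge l\}$, put
\[
R(z):=\sqrt{l^2-z^2}\quad(\re R>0),\qquad \phi(z):=\frac{z}{l+R(z)} .
\]

\begin{theorem}\label{Th3}
Let $k\ge1$ and $l>0$.
\begin{itemize}
\item[(i)] The signals $e_a$ belong to $\B_\Om$. For every $\tau\in\R$,
\begin{equation}\label{exact}
E_k(l,\tau)=\max_{-1\le a\le1}|h_k(e_a)(\tau)| .
\end{equation}
Here, with $z=\tau+iy$,
\[
h_k(e_a)(\tau)=\frac4\pi\im\left[(-i)^k\int_0^\infty\frac{y^{k-1}}{(k-1)!}
\artanh\Big(e^{-\Om R(z)}\frac{\phi(z)+a}{1+a\phi(z)}\Big)dy\right].
\]
The value of $E_k$ is unchanged if $\B_\Om$ is replaced by $\X_\Om$ in its definition.
\item[(ii)] At the midpoint of the record,
\begin{align*}
E_k(l,0)&=\frac4\pi\int_0^\infty\frac{y^{k-1}}{(k-1)!}
\artanh\Big(e^{-\Om\sqrt{l^2+y^2}}\Big)dy&&\text{for odd }k,\\
E_k(l,0)&=\frac4\pi\int_0^\infty\frac{y^{k-1}}{(k-1)!}
\arctan\Big(\frac{y\,e^{-\Om\sqrt{l^2+y^2}}}{l+\sqrt{l^2+y^2}}\Big)dy&&\text{for even }k.
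\end{align*}
\item[(iii)] If $k=1$ or $\Om l\ge2k^2$, then, at the ends of the record,
\[
E_k(l,\pm l)=\frac4\pi\int_0^\infty\frac{\re\,(l+iy)^{k-1}}{(k-1)!}
\artanh\Big(e^{-\Om\sqrt{l^2+y^2}}\Big)dy .
\]
\end{itemize}
\end{theorem}
As $l\to0$, the formulas in (ii) become $\frac4\pi\Om^{-k}\sum_{j\ge0}(-1)^{j(k+1)}(2j+1)^{-k-1}$, which is the Bohr--Favard bound. For $k=1$, expanding $\artanh$ shows that Bohr's constant $\pi/(2\Om)$ is replaced by
\[
E_1(l,0)=\frac{4l}\pi\sum_{j\ge0}\frac{K_1((2j+1)\Om l)}{2j+1},
\]
where $K_1$ is the Macdonald function.

\begin{corollary}\label{Cor1}
Let $k\to\infty$, and let $l$ and $\tau$ vary with $k$ so that $|\tau|\le l$ and $\Om l/\sqrt k\to\lambda\in[0,+\infty]$. Then
\[
\Om^kE_k(l,\tau)\to\frac4\pi\,e^{-\lambda^2/2}.
\]
\end{corollary}
For example, if $\sqrt d\ll\Om L\ll d$, then the unit-gain integral $\Om^dh_d(x)$ can be recovered with vanishing error. By Theorem \ref{Th1}(ii), the same record is asymptotically useless, in the minimax sense, for some unit-gain combination of $h_1(x),\dots,h_d(x)$.

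\section{On finite-memory implementation of the predictors}\label{secD}
By Taylor's formula, $p_\psi(x)$ is determined on $[-l,l]$ by the record and the constants $\eta_k=h_k(x)(-l)$. Recursion \eqref{rec} replaces these constants by
\[
\bar\eta_k=\widehat x_k(-l)=-\frac1{\cosh\Om l}\int_{-l}^l\mu([s,l])\,\widehat x_{k-1}(s)\,ds .
\]
No system of equations has to be solved, and $\bar\eta_k$ does not depend on $d$, on $\psi$, or on the prediction horizon.

Fix a horizon $T>0$. It follows from \cite[Theorem 2(ii)]{D22} that there are $\psi_d\in\Psi_d$ such that
\begin{equation}\label{psid}
\sup_d\|\psi_d\|_\Om<\infty,\qquad
\psi_d(i\om)\to e^{i\om T}\ \text{uniformly on bounded subsets of }\{|\om|\ge\Om\}.
\end{equation}

\begin{corollary}\label{Cor2}
Let $\psi_d\in\Psi_d$ satisfy \eqref{psid}, and let $L_d=4(d+\sqrt d)/\Om$. Let $\widehat y_d(t)$ be the estimate of $p_{\psi_d}(x)(t)$ obtained from \eqref{rec} after translating the record $x|_{[t-L_d,t]}$ to $[-L_d/2,L_d/2]$. Then
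\[
\sup_{t\in\R}|x(t+T)-\widehat y_d(t)|\to0\quad\text{as }d\to\infty
\]
for every $x\in\X_\Om$. The convergence is uniform on any set of signals that is bounded in $\|\cdot\|_A$ and on which $\int_{|\om|>m}|X(i\om)|\,d\om\to0$ uniformly as $m\to\infty$.
\end{corollary}

For comparison, the first rule suggested in \cite[Section 4]{D22} accepts any constants whose forecasts made during $[t-L,t-T]$ are within $\e$ of the observed values, where $L>T$. Take $x=0$ and $a_d\ne0$. The constant $\bar\eta_j$ contributes to the forecast a multiple of a polynomial of degree exactly $d-j$, so all polynomials of degree less than $d$ occur. A rescaled Chebyshev polynomial is therefore accepted, and its error at time $t$ is
\[
\e\cosh\big(2(d-1)\artanh\sqrt{T/L}\big)\ \ge\ \e\cosh\big(2(d-1)\sqrt{T/L}\big).
\]
Hence that rule can guarantee an error $O(\e)$ only if $L$ is at least of order $Td^2$.

The lower bounds in Theorem \ref{Th1} concern the worst $\psi$ of unit gain; a particular predictor may need less memory. We do not treat observation noise, unknown $\Om$, or fitting of the coefficients $a_k$.

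\section{Proofs}\label{secP}
Replacing $x(t)$ by $x(t/\Om)$ changes $(\Om,l,\tau)$ to $(1,\Om l,\Om\tau)$, preserves $\EE_d$, and multiplies $E_k$ by $\Om^k$. We therefore assume throughout that $\Om=1$.

The proofs of Theorems \ref{Th1} and \ref{Th2} use the substitution $\om=2w/(1+w^2)$. It maps the disc $|w|<1$ conformally onto $\C\setminus\{\om\in\R:|\om|\ge1\}$, with $\sqrt{1-\om^2}=(1-w^2)/(1+w^2)$. The point $w=e^{i\theta}$ goes to $\om=1/\cos\theta$. For $|\tau|\le l$, put
\[
\Theta_\tau(w):=\exp\big(i\om\tau-l\sqrt{1-\om^2}\big),\qquad
N(\theta):=\frac{l+\tau\sin\theta}{\cos^2\theta}.
\]
We have $\Theta_\tau(e^{i\zeta})=\exp\big(i(\tau+l\sin\zeta)/\cos\zeta\big)$. For real $\zeta=\theta$ with $\cos\theta\neq0$, this is unimodular, and its argument has derivative $N(\theta)$. Taking $\zeta=\theta+iu$ with $u>0$ gives
\begin{equation}\label{mod}
-\log|\Theta_\tau(e^{-u+i\theta})|
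=\frac{(l\cosh u+\tau\sin\theta)\sinh u}{\cosh^2u-\sin^2\theta}
=N(\beta)\tanh u,\qquad \beta:=\arcsin\frac{\sin\theta}{\cosh u}.
\end{equation}
In particular, $|\Theta_\tau|\le1$ in the disc. Finally, \eqref{dstar} gives $d_*+\tau^2/(4d_*)=l$, and hence
\begin{equation}\label{N}
N(\theta)=d_*\Big(1+\frac{(\sin\theta-\sin\theta_*)^2}{\cos^2\theta}\Big),
\qquad \theta_*:=-\arcsin\frac{\tau}{2d_*}.
\end{equation}

\medskip\noindent
\emph{Proof of Theorem \ref{Th2}.}
We may assume that $\|\psi\|_1\le1$, where the subscript is the value of $\Om$. Let $Q_k(\om,t)$ be the principal part at $\om=0$ of $(i\om)^{-k}e^{i\om t}/W(\om)$. Then $Q_0=0$. For $k\ge1$, we have $\partial_tQ_k=Q_{k-1}$ and, by \eqref{W}, $\int Q_k(\om,t)\,\mu(dt)=(i\om)^{-k}$. Hence the solution of \eqref{rec} for the input $e^{i\om t}$ is
\[
(i\om)^{-k}e^{i\om t}-W(\om)Q_k(\om,t).
\]
The map $x\mapsto\widehat x_k(\tau)$ is a bounded linear functional on $C[-l,l]$. Therefore
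\[
p_\psi(x)(\tau)-\sum_{k=1}^da_k\widehat x_k(\tau)
=\frac1{2\pi}\int_{|\om|\ge1}W(\om)Q(\om)X(i\om)\,d\om ,
\]
where $Q$ is the principal part at $0$ of $f(\om):=\psi(i\om)e^{i\om\tau}/W(\om)$. Since $|W(\om)|\le1$ for real $|\om|\ge1$, it is enough to bound $M_0:=\sup_{|\om|\ge1}|Q(\om)|$, the supremum being over real $\om$.

As a function of $w$, $f$ is analytic for $0<|w|<1$, with expansion $\sum_{j\ge-d}f_jw^j$. The function $Q$ is a Laurent polynomial in $w$ with the same principal part. It is invariant under $w\mapsto1/w$ and vanishes at $w=i$. Thus
\[
Q(1/\cos\theta)=2\sum_{j=1}^df_{-j}\big(\cos j\theta-\cos(j\pi/2)\big),
\qquad M_0\le4\sum_{j=1}^d|f_{-j}| .
\]
On the circle $|w|=e^{-u}$, the maximum principle for the polynomial $w^d\psi(i\om)$ gives $|\psi(i\om)|\le e^{du}$. On this circle we also have $\re\sqrt{1-\om^2}\ge\tanh u$, so that
\[
|f|\le\frac{2e^{du}|\Theta_\tau|}{1-e^{-2l\tanh u}} .
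\]
Cauchy's formula for $f_{-j}$, the inequality $\sum_{j\ge1}e^{-ju}\le1/u$, and \eqref{mod} now give
\begin{equation}\label{M0}
M_0\le\frac{8e^{du}}{u\,(1-e^{-2l\tanh u})}\cdot\frac1\pi
\int_{-\pi/2}^{\pi/2}e^{-N(\beta)\tanh u}\,d\theta,\qquad u>0 .
\end{equation}

We turn to statement (i). The cosine is concave and nonnegative on $[-\pi/2,\pi/2]$, so $|\sin\beta-\sin\theta_*|\ge\frac12|\beta-\theta_*|\cos\beta$. By \eqref{N},
\[
N(\beta)\ge d_*\big(1+(\beta-\theta_*)^2/4\big).
\]
Since $\cos\beta\ge\tanh u$, we have $|\partial\beta/\partial u|\le1$, and hence $|\beta-\theta|\le u$ for $|\theta|\le\pi/2$. The integral in \eqref{M0} is therefore at most
\[
e^{-d_*\tanh u}\Big(2u+2\sqrt{\pi/(d_*\tanh u)}\Big).
\]
Choose $u=\artanh s$, where $s=\sqrt{1-d/d_*}$. Then $d_*s^3=|\gamma|^{3/2}\ge1$. It follows that $l\tanh u\ge1$ and $d_*u^2\tanh u\ge1$. Moreover,
\[
d_*\tanh u-du=d_*\big(s-(1-s^2)\artanh s\big)
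=d_*\int_0^s2v\artanh v\,dv\ge\tfrac23d_*s^3 .
\]
Statement (i) follows, because $8(2+2\sqrt\pi)/(\pi(1-e^{-2}))<17$.

For statement (ii), take $\tau=l=2d\cosh^2\alpha$ and $u=2\alpha$. By \eqref{mod},
\[
N(\beta)\tanh u=\frac{l\sinh u}{\cosh u-\sin\theta}
\ge l\tanh\alpha+\frac{l\sinh u}{(1+\cosh u)^2}\,(1+\sin\theta).
\]
Here $l\tanh\alpha=d\sinh2\alpha$. The integral in \eqref{M0} is thus $O(d^{-1/2}e^{-d\sinh2\alpha})$, with a constant depending only on $\alpha$. This proves (ii). $\Box$

\medskip\noindent
\emph{Proof of Theorem \ref{Th1}.}
Statement (i) follows from Theorem \ref{Th2}(i) for $\gamma\le-1$, and from $\EE_d\le1$ for $-1<\gamma\le0$. The upper bound in (iii) follows from Theorem \ref{Th2}(ii).

For the lower bounds, let $g$ be a polynomial with $g(0)=0$ and $\frac1{2\pi}\int_{-\pi}^\pi|g(e^{i\theta})|\,d\theta=1$. Put
\[
y(t):=\frac1{2\pi}\int_{-\pi}^\pi
\exp\Big(i\,\frac{t+l\sin\theta}{\cos\theta}\Big)g(e^{i\theta})\,d\theta .
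\]
The change of variable $\om=1/\cos\theta$ shows that, for every complex $c$ with $|c|=1$, the signals $\pm\re(cy)$ lie in the unit ball of $(\X_1,\|\cdot\|_A)$. For $|t|\le l$, the function $\Theta_tg$ is bounded and analytic in the disc, so $y(t)=\Theta_t(0)g(0)=0$. All these signals therefore have the zero record. As $\psi$ has real coefficients, optimizing over $c$ gives
\begin{equation}\label{low}
\EE_d(l,\tau)\ge\Big|\frac1{2\pi}\int_{-\pi}^\pi
P(\theta)\,\Theta_\tau(e^{i\theta})\,g(e^{i\theta})\,d\theta\Big| ,
\end{equation}
where $P(\theta)=\psi(i/\cos\theta)=\sum_{k=1}^da_k(-i\cos\theta)^k$ and $\psi$ has gain at most $1$. The functions $P$ of this form are exactly the trigonometric polynomials of degree at most $d$ such that
\begin{equation}\label{adm}
P(-\theta)=P(\theta),\qquad P(\pi-\theta)=\overline{P(\theta)},\qquad
P(\pi/2)=0,\qquad|P|\le1 .
\end{equation}

Consider statement (ii). By time reversal, we may assume that $\tau\ge0$, so that $\theta_*\in[-\pi/2,0]$. Taking $C\ge2$, we may also assume that $\gamma\ge16$. Put
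\[
\e=\gamma^{-1/4}d_*^{-1/3},\qquad j=\lfloor d_*\rfloor,\qquad
n=\lfloor(d-j-1)/2\rfloor,\qquad m=j+n+1 .
\]
Then $\e\le1/2$, $m+n\le d$, and $n\e\ge\gamma^{3/4}/4$.

One of the two open halves of $(\theta_*,\theta_*+2\e)$ does not contain $0$. Call it $\Delta$, and let $\theta_0$ be its midpoint. The interval $\Delta$ lies in $(-\pi/2,0)$ or in $(0,1)$. In both cases, $0\le\sin\theta-\sin\theta_*\le4\e\cos\theta$ on $\Delta$. By \eqref{N}, $|N-j|\le16\e^2d_*+1$ there. Hence the unimodular function $U(\theta):=e^{-ij\theta}\Theta_\tau(e^{i\theta})$ satisfies
\begin{equation}\label{U}
|U(\theta)-U(\theta_0)|\le8\e^3d_*+\e/2,\qquad\theta\in\Delta .
\end{equation}

Let $\mathcal K_n$ be the Fej\'er kernel of degree $n$, with mean value $1$. Its mass outside $[-\e/4,\e/4]$, with respect to $d\theta/2\pi$, is $O(1/(n\e))$. Let $v(\theta)=\sgn\cos\theta$ where $\sin\theta\sin\theta_0>0$, and $v(\theta)=0$ elsewhere. Then $v=1$ on $\Delta$. The Fej\'er mean $V=\mathcal K_n*v$ is real, and it inherits from $v$ the properties
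\[
V(\pi-\theta)=-V(\theta),\qquad|V(\theta)|+|V(-\theta)|\le1 .
\]
In particular, $V(\pm\pi/2)=0$. It follows that
\[
P(\theta):=i^{m+1}\big(e^{-im\theta}V(\theta)+e^{im\theta}V(-\theta)\big)
\]
has degree at most $d$ and satisfies \eqref{adm}. Take $g(e^{i\theta})=e^{i(n+1)\theta}\mathcal K_n(\theta-\theta_0)$.

For $|\theta-\theta_0|\le\e/4$, we have $V(\theta)=1-O(1/(n\e))$, and hence $V(-\theta)=O(1/(n\e))$. For these $\theta$, the integrand in \eqref{low} equals
\[
i^{m+1}\big(U(\theta)+O(1/(n\e))\big)\,\mathcal K_n(\theta-\theta_0).
\]
The remaining $\theta$ contribute $O(1/(n\e))$. By \eqref{U},
\[
\EE_d(l,\tau)\ge1-O\big(1/(n\e)+\e^3d_*+\e\big)\ge1-O(\gamma^{-1/4}),
\]
with absolute constants. This proves (ii).

It remains to prove the lower bound in (iii). Let $m$ be the odd number among $d-1$ and $d$, and let $n=m-1$. Take $P(\theta)=i\cos m\theta$ and $g(w)=w$ in \eqref{low}. The generating function of the Laguerre polynomials gives
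\[
\Theta_l(iw)=\exp\Big(-l\,\frac{1+w}{1-w}\Big)=e^{-l}\sum_{j\ge0}L_j^{(-1)}(2l)\,w^j .
\]
Hence $\EE_d(l,l)\ge\frac12e^{-l}|L_n^{(-1)}(2l)|$. We use the Plancherel--Rotach formula \cite[Theorem 8.22.8(b)]{Sz}: if $\xi=4n\cosh^2\alpha'$ and $\alpha'$ stays in a compact subset of $(0,\infty)$, then
\[
e^{-\xi/2}|L_n^{(-1)}(\xi)|=\tfrac12(\pi\sinh\alpha')^{-1/2}\xi^{1/4}n^{-3/4}
e^{-n(\sinh2\alpha'-2\alpha')}\big(1+O(1/n)\big).
\]
For $\xi=2l=4d\cosh^2\alpha$, we have $n=d+O(1)$ and $\alpha'=\alpha+O(1/d)$. The required bound follows. $\Box$

\medskip
For Theorem \ref{Th3}, we need a description of the set
\[
\NN:=\{x\in\B_1:\ \|x\|_\infty\le1,\ x=0\text{ a.e. on }[-l,l]\}.
\]
It rests on the classical device of mapping a strip onto a disc, familiar from Markov's moment problem \cite{KN} and from Logan's study of bounded high-pass signals \cite{Logan65}.

Let $\Sch$ be the set of functions $s$ analytic in the unit disc with $|s|\le1$ and $s(\bar v)=\overline{s(v)}$. The function $\phi$ maps $D$ conformally onto this disc, is odd, and commutes with conjugation. For $s\in\Sch$, put
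\[
G_s(z):=\frac4\pi\artanh\big(e^{-R(z)}s(\phi(z))\big),\qquad
H_kG(z):=(-i)^k\int_0^\infty\frac{y^{k-1}}{(k-1)!}\,G(z+iy)\,dy .
\]
The identity $2(\re R)^2=|l^2-z^2|+\re(l^2-z^2)$ shows that
\begin{equation}\label{reR}
|y|\le\re R(t+iy)\le\sqrt{l^2+y^2}.
\end{equation}
Consequently,
\begin{equation}\label{dom}
|G_s(t+iy)|\le\frac4\pi\artanh e^{-y},\qquad y>0 .
\end{equation}

\begin{lemma}\label{Lem}
The set $\NN$ consists exactly of the boundary functions $x(t)=\im G_s(t+i0)$, $s\in\Sch$. For such $x$, we have $h_k(x)(\tau)=\im H_kG_s(\tau)$ for all $\tau\in\R$.
\end{lemma}

\noindent
\emph{Proof of Lemma \ref{Lem}.}
Let $s\in\Sch$. Then $|\im G_s|<1$, and $G_s$ is real on $(-l,l)$. By \eqref{dom}, the function $e^{-iz}G_s(z+i\e)$ is bounded in the upper half-plane for every $\e>0$. So $G_s(\cdot+i\e)$ has spectrum in $[1,\infty)$. The imaginary parts of these functions converge boundedly a.e. as $\e\to0$, and the limit $x$ belongs to $\NN$.

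By \eqref{dom} again, $e^{-iz}H_kG_s(z)$ is bounded and continuous in the closed upper half-plane. Also, $(H_kG_s)^{(k)}=G_s$ in the open half-plane. Thus $\im H_kG_s|_{\R}$ belongs to $\B_1$ and has $k$th distributional derivative $x$. So it equals $h_k(x)$.

Conversely, let $x\in\NN$. For $y>0$, let $G(\cdot+iy)$ be the convolution of $x$ with the Schwartz function whose Fourier transform is $2i\chi(\om)\mathbf 1_{\om>0}e^{-\om y}$. The function $G$ is analytic and does not depend on the cutoff $\chi$, and $\im G$ is the Poisson integral of $x$. A cutoff may vanish on any prescribed compact subset of $(-1,1)$. Estimating the $L_1$ norm of the kernel by the $L_2$ norms of its transform and of the derivative of its transform, we get
\[
\sup_t|G(t+iy)|=O(e^{-cy})\quad\text{as }y\to\infty,\quad\text{for every }c\in(0,1).
\]
Since $x=0$ on $[-l,l]$, the function $G$ extends to $D$ by reflection, and $|\im G|<1$ in $D$. Hence $F:=\tanh(\pi G/4)$ satisfies $|F|<1$. By \eqref{reR}, $Fe^{cR}$ is bounded in $D$. Its modulus has upper limit at most $1$ at every finite boundary point. The Phragm\'en--Lindel\"of principle gives $|Fe^{cR}|\le1$. Letting $c\to1$, we obtain $Fe^R=s\circ\phi$ with $s\in\Sch$, that is, $G=G_s$. $\Box$

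\medskip\noindent
\emph{Proof of Theorem \ref{Th3}.}
We start with the standard reduction of optimal recovery (see \cite{MR}):
\begin{equation}\label{red}
E_k(l,\tau)=\sup_{x\in\NN}h_k(x)(\tau)=\sup_{s\in\Sch}\im H_kG_s(\tau).
\end{equation}
Indeed, the signals $\pm x$, $x\in\NN$, have the same record, which gives the lower bound. Two admissible signals with the same record differ by an element of $2\NN$. So the midpoint of the range of values consistent with the record is an estimator that attains this bound.

Consider statement (i). Let $s_a(v)=(v+a)/(1+av)$, so that $s_{\pm1}\equiv\pm1$. For real $|t|>l$, put $\rho=\sgn(t)\sqrt{t^2-l^2}$. The boundary values from the upper half-plane are
\begin{equation}\label{bv}
R=-i\rho,\qquad\phi=\frac{l+i\rho}{t},\qquad
s_a(\phi)=\frac{(1+a^2)l+2at+i(1-a^2)\rho}{t\,|1+a\phi|^2}.
\end{equation}
Since $\frac4\pi\im\artanh e^{i\vartheta}=\sgn\sin\vartheta$ when $\sin\vartheta\ne0$, we get $\im G_{s_a}(t+i0)=e_a(t)$ a.e. By Lemma \ref{Lem}, $e_a\in\NN$, and $h_k(e_a)$ is given by the stated integral.

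Let $\Gamma\subset\Sch$ be the loop formed by $s_a$, with $a$ going from $1$ to $-1$, followed by $-s_a$, with $a$ going from $1$ to $-1$. It is continuous for locally uniform convergence. By \eqref{red}, formula \eqref{exact} follows from this claim:
\begin{equation}\label{claim}
\text{for each $s\in\Sch$ there is $\sigma\in\Gamma$ with}\quad
\im H_kG_s(\tau)\le\im H_kG_\sigma(\tau).
\end{equation}
We prove it in four steps. The count of sign changes in Step 2 follows the pattern of the classical comparison theorems of Kolmogorov type.

\emph{Step 1: a periodic model.} For an integer $n\ge1$ and $\im z>0$, put
\[
\xi=e^{iz/n},\qquad\zeta=2n\tan\frac z{2n}=2ni\,\frac{1-\xi}{1+\xi},\qquad
b=\frac{R(2ni)-R(\zeta)}{R(2ni)+R(\zeta)},
\]
where $R(2ni)=\sqrt{l^2+4n^2}$, and define
\[
G_{s,n}(z):=\frac4\pi\artanh\big(b^n\,s(\phi(\zeta))\big).
\]
The map $\xi\mapsto\zeta$ takes the unit disc onto the upper half-plane. As a function of $\xi$, $b$ is analytic, satisfies $|b|<1$, and has a simple zero at $0$. By the Schwarz lemma, $|b|^n\le|\xi|^n=e^{-\im z}$. So $G_{s,n}$ obeys the bound \eqref{dom}.

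As $n\to\infty$, we have $\zeta\to z$ and $b^n\to e^{-R(z)}$ locally uniformly in the upper half-plane. By dominated convergence,
\begin{equation}\label{conv}
H_kG_{\sigma_n,n}(\tau+i/n)\to H_kG_\sigma(\tau)
\quad\text{whenever $\sigma_n\to\sigma$ in $\Sch$ locally uniformly,}
\end{equation}
and the same holds along subsequences.

We can write $G_{s,n}=\sum_{j\ge n}g_j\xi^j$, where $\sum|g_j|^2<\infty$ because $\im G_{s,n}$ is bounded. The operator $H_k$ multiplies $\xi^j$ by $(ij/n)^{-k}$.

\emph{Step 2: sign changes.} Fix $n$ and $s\in\Sch$. For $\sigma\in\Gamma$ and $c\in[0,1)$, consider
\[
F_0=G_{\sigma,n}-c\,G_{s,n},\qquad F_k=H_kF_0,
\]
as functions of $\xi$. Let $u_k$ be the boundary function of $\im F_k$ on the unit circle.

On the arc corresponding to $-l<\zeta<l$, we have $u_0=0$. On the complementary arc, $b^n\sigma(\phi(\zeta))$ is unimodular. By \eqref{bv}, the argument of $b$ increases along this arc from $0$ to $2\pi$, and that of $\phi$ from $0$ to $\pi$. For $|a|<1$, the map $s_a$ takes the upper unit semicircle monotonically onto itself. So the argument of $b^n\sigma(\phi)$ starts at a multiple of $\pi$ and increases strictly, by $2n\pi$ if $\sigma\equiv\pm1$ and by $(2n+1)\pi$ otherwise.

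Thus the complementary arc splits into $2n$ or $2n+1$ arcs on which $\im G_{\sigma,n}$ is alternately $1$ and $-1$. As $c<1$, the function $u_0$ has the same strict signs a.e. on these arcs. If there are $2n+1$ arcs, the first and the last carry the same sign, and they are joined by the arc where $u_0=0$. In all cases, $u_0\not\equiv0$, and $u_0$ has $2n$ sign changes around the circle.

For $k\ge1$, $F_k$ is continuous in the closed disc. In the variable $t=\re z$, the function $u_k$ is a periodic primitive of $u_{k-1}$. If $u_k$ has alternating strict signs at $2m$ cyclically ordered points, then the integrals of $u_{k-1}$ over the $2m$ arcs between them alternate in sign. By induction, $u_k\not\equiv0$, and $u_k$ has at most $2n$ sign changes.

\emph{Step 3: absence of zeros.} By Step 2, there is a nonzero real trigonometric polynomial $q$ of degree at most $n$ with $qu_k\ge0$ on the circle. Regard $q$ as a Laurent polynomial in $\xi$. Both factors of
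\[
qF_k=(\xi^nq)\,(\xi^{-n}F_k)
\]
are analytic in the disc and continuous up to the boundary. On the circle, $\im(qF_k)=qu_k$ is nonnegative and not identically zero. Hence $\im(qF_k)>0$ inside. Therefore $\xi^{-n}F_k(\xi)\ne0$ for all $|\xi|<1$, including $\xi=0$.

\emph{Step 4: a winding number.} The function $\xi^{-n}F_k(\xi)$ is jointly continuous in $(\sigma,c,\xi)$ and never vanishes. So its winding number about $0$, as $\sigma$ runs through $\Gamma$, does not depend on $c\in[0,1)$ or on $|\xi|<1$.

For $c=0$ and $\xi=0$, this function is a fixed nonzero multiple of $\sigma(\phi(2ni))$. The point $\phi(2ni)$ lies in the upper half of the disc. So $\sigma(\phi(2ni))$ goes from $1$ to $-1$ through the upper half-plane and returns through the lower one. The winding number is $1$.

Consequently, for every $c\in[0,1)$ and $0<|\xi|<1$, the loop $\sigma\mapsto F_k(\xi)$ meets the upper half-plane. Taking $c=1-1/n$ and $z=\tau+i/n$, we find $\sigma_n\in\Gamma$ with
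\[
(1-1/n)\im H_kG_{s,n}(\tau+i/n)<\im H_kG_{\sigma_n,n}(\tau+i/n).
\]
A subsequence of $\sigma_n$ converges to some $\sigma\in\Gamma$, and \eqref{conv} gives \eqref{claim}.

To finish (i), note that the reduction \eqref{red} applies to $\X_1$ with $\NN\cap\X_1$ in place of $\NN$. Take the signal \eqref{ea} with the parameters $l+\e$ and $\Om=1+\e$. Multiply it by $\big(\sin(\e t/2)/(\e t/2)\big)^2$, and convolve the product with a smooth probability density supported in $[-\e,\e]$. The result belongs to $\NN\cap\X_1$ and tends to $e_a$ boundedly a.e. as $\e\to0$. Since $h_k$ is a convolution with an $L_1$ kernel, the values of $h_k$ at $\tau$ converge as well. This proves (i).

For statement (ii), let $k$ be odd first. We have
\[
|G_s(iy)|\le\frac4\pi\artanh e^{-\sqrt{l^2+y^2}},
\]
and $G_s(iy)$ equals the right-hand side for $s\equiv1$. The formula follows from \eqref{red}.

If $k$ is even, only the even part of $x$ contributes to $h_k(x)(0)$, so we may assume that $x\in\NN$ is even. Then $G_s$ is odd, and so is $s$. Thus $s$ is purely imaginary on the imaginary axis, and $|s(v)|\le|v|$ by the Schwarz lemma. Since $\phi(iy)=iy/(l+\sqrt{l^2+y^2})$, we get
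\[
|G_s(iy)|\le\frac4\pi\arctan\frac{y\,e^{-\sqrt{l^2+y^2}}}{l+\sqrt{l^2+y^2}} .
\]
For $s(v)=v$, the right-hand side equals $G_s(iy)/i$. This proves (ii).

For statement (iii), it suffices by symmetry to take $\tau=l$. If $x\in\NN$, then $h_1(x)$ is constant on $[-l,l]$, so the case $k=1$ follows from (ii). Let $k\ge2$ and $l\ge2k^2$. For $x=\im G_s\in\NN$, Taylor's formula and Lemma \ref{Lem} give
\begin{equation}\label{end}
h_k(x)(l)=\sum_{j=1}^k\frac{l^{k-j}}{(k-j)!}\,h_j(x)(0)
=-\re\int_0^\infty\frac{(l-iy)^{k-1}}{(k-1)!}\,G_s(iy)\,dy .
\end{equation}
Let $q(z)=\sinh R(z)/R(z)$; up to a constant factor, this is the extremal function of \cite{Logan88}. It is entire of exponential type $1$, and it is real and $O(1/|t|)$ on $\R$. By the Paley--Wiener theorem and \eqref{dom}, $q(z)G_s(z+i\e)$ belongs to the Hardy space $H^2$ of the upper half-plane. Representing it through its imaginary part on $\R$ and letting $\e\to0$, we get
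\[
q(z)G_s(z)=\frac1\pi\int_{|t|>l}\frac{q(t)x(t)}{t-z}\,dt .
\]
Substituting into \eqref{end} and using Fubini's theorem, we obtain
\[
h_k(x)(l)=-\frac{l^{k-1}}{\pi(k-1)!}\int_{|t|>l}\frac{q(t)}t\,B(t)\,x(t)\,dt,
\qquad
B(t):=\int_0^\infty\re\frac{(1-iy/l)^{k-1}}{1-iy/t}\,\frac{dy}{q(iy)} .
\]
Suppose that $B(t)>0$ for $|t|>l$. Then $-h_k(x)(l)$ is maximal for $x(t)=\sgn(q(t)/t)=e_1(t)$, and \eqref{end} with $s\equiv1$ gives the stated formula.

To check that $B>0$, put $y=lv$, $\varrho=\sqrt{1+v^2}$, and $f(v)=(1-iv)^{k-1}/(1-ilv/t)$. Then $f(0)=1$, $\re f'(0)=0$, and
\[
|f''(v)|\le\big((k-1)(k-2)+2(k-1)+2\big)\varrho^{k-1}\le k^2\varrho^{k-1}.
\]
Hence $\re f(v)\ge1-\frac12k^2v^2\varrho^{k-1}$. Since $1/q(iy)=l\varrho/\sinh(l\varrho)$, it is enough to show that
\begin{equation}\label{pos}
\frac{k^2}{2(1-e^{-2l})}\int_0^\infty v^2\varrho^ke^{-l(\varrho-1)}dv
<\int_0^\infty\varrho\,e^{-l(\varrho-1)}dv .
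\end{equation}
As $\varrho-1\le v^2/2$, the right-hand side is at least $\sqrt{\pi/(2l)}$. With $p=\varrho-1$, we have
\[
v^2\varrho^k\,dv=\sqrt{p(2+p)}\,(1+p)^{k+1}dp\le\sqrt{2p}\,e^{(k+5/4)p}dp ,
\]
and $k+5/4\le l/2$. So the integral on the left is at most $\sqrt{\pi/2}\,(l/2)^{-3/2}$. The ratio of the two sides of \eqref{pos} is therefore at most $\sqrt2\,k^2/(l(1-e^{-2l}))<1$. This proves (iii). $\Box$

\medskip\noindent
\emph{Proof of Corollary \ref{Cor1}.}
Let $\lambda<\infty$ and $\sigma\in\Gamma$. The quantity $i^kH_kG_\sigma(\tau)$ is the mean of $e^yG_\sigma(\tau+iy)$ with respect to the gamma density $y^{k-1}e^{-y}/(k-1)!$, which has mean and variance $k$. By \eqref{dom}, the range $|y-k|>k^{2/3}$ contributes $o(1)$. For the remaining $y$, uniformly,
\[
R(\tau+iy)=y-i\tau+\lambda^2/2+o(1),\qquad\phi(\tau+iy)=i+o(1).
\]
The functions in $\Gamma$ are rational and equicontinuous near $i$. Hence
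\[
H_kG_\sigma(\tau)=\frac4\pi(-i)^ke^{i\tau-\lambda^2/2}\sigma(i)+o(1)
\]
uniformly in $\sigma\in\Gamma$. As $\sigma$ runs through $\Gamma$, the value $\sigma(i)$ runs through the unit circle, and \eqref{exact} gives the result.

Shortening the record to a subinterval containing $\tau$ cannot decrease the error. So the case $\lambda=\infty$ follows from the case of finite $\lambda$ and translation invariance. $\Box$

\medskip\noindent
\emph{Proof of Corollary \ref{Cor2}.}
Here $d_*=d+\sqrt d$, so $\gamma\to-\infty$. Translations preserve $\|x\|_A$. By Theorem \ref{Th2}(i), for all large $d$ and all $t$,
\[
|x(t+T)-\widehat y_d(t)|\le
\frac1{2\pi}\int_{|\om|\ge\Om}|e^{i\om T}-\psi_d(i\om)|\,|X(i\om)|\,d\om
+17e^{-\frac23|\gamma|^{3/2}}\|\psi_d\|_\Om\|x\|_A .
\]
By \eqref{psid}, both terms tend to zero, with the stated uniformity. $\Box$

\end{document}
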